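# The Game of Two Identical Cars: the Optimal Capture Time for Every Capture Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two cars with unit speed and unit minimum turn radius move on a plane. The pursuer tries to come within distance $\ell$ of the evader as early as possible, and the evader tries to delay this. We solve this game of degree, in the Krasovskii–Subbotin formalization, for every $\ell>0$ and every initial state. The classical synthesis of A.W. Merz is built from hard turns and straight segments. We prove that such a synthesis gives the value at all initial states if and only if $\ell\ge\ell_*\approx0.1151$, where $\ell_*$ is defined by an explicit equation. For smaller radii, it underestimates the capture time on an open set of nearly head-on states. For all radii, the value is that of a single optimal control problem, and the evader never needs to reverse its turn more than once. At interior states of the capture set where the classical synthesis fails, the optimal motion contains an equivocal arc. We find the pursuer's control on this arc explicitly.

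## 1 Introduction

R. Isaacs posed the game of two cars (GTC) in [1]. Much of the later work concerns the game of kind, which asks whether capture can be forced. E. Cockayne [2] found the parameters for which point capture is possible from every state. L. Meier [3] constructed bounded capture regions from reachable sets. Less is known about the game of degree, which asks how long capture takes. R. Bera et al. [4] computed singular surfaces for a range of parameters. A. Chaudhari and D. Chakraborty [5] obtained time-optimal feedback controls for a faster and more agile pursuer that starts far from the evader.

A.W. Merz [6] introduced the game of two identical cars (GTIC), whose only parameter is the capture radius $\ell$. He constructed the barrier and a solution of the game of degree, with a universal surface for the pursuer and a dispersal surface for the evader. I. Mitchell [7] turned this barrier into a test problem for Hamilton–Jacobi solvers. I. Greenfeld [8] and U. Ruiz [9] studied surveillance versions of the game. The work closest to ours is that of M. Buzikov and A. Galyaev [10]. They described the barrier for all $\ell$ and found that its structure changes at $\ell_J\approx0.671$. They also noted that the singular surfaces inside the capture set lack a comparable description.

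The constructions in [6,7,10] integrate necessary conditions backward in time and cut the trajectories where they meet. This does not prove optimality. In particular, it does not show that the pursuer can keep its schedule when the evader starts one turn and then changes to the other.

This paper determines the value $V$ of the GTIC for all radii and states. We first give a formula for the capture time $V_0$ of a synthesis of Merz's type. We then show that $V$ is obtained from $V_0$ by allowing the evader one reversal (Theorem 5.1). The two functions coincide everywhere exactly when $\ell\ge\ell_*\approx0.1151$ (Theorem 5.2). Below this second critical radius, the solution contains equivocal arcs, on which the pursuer turns at an intermediate rate (Theorem 5.3). To our knowledge, neither these arcs nor the threshold has been reported before.

The general tools are classical. The lower estimate is a programmed maximin, and the pursuer's feedback is extremal aiming, both in the sense of N.N. Krasovskii and A.I. Subbotin [11]. The passage from $V_0$ to $V$ follows the idea of A.G. Chentsov's programmed iterations [12]. The main work is to prove that one iteration suffices in this game.

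Section 2 states the problem. Section 3 studies the classical plays and the function $V_0$. Section 4 solves the auxiliary problem with one reversal and computes $\ell_*$. Section 5 proves the main theorems, and Section 6 concludes.

## 2 Problem formulation

We identify the plane with $\mathbb C$ and denote the Euclidean scalar product by a dot. Let $r$ be the position of the evader relative to the pursuer. Let $p=e^{i\varphi_P}$ and $q=e^{i\varphi_E}$ be the velocities of the pursuer and the evader. The state $z=(r,\varphi_P,\varphi_E)$ obeys

$$\dot r=q-p,\qquad \dot\varphi_P=u,\qquad \dot\varphi_E=v,\qquad u,v\in[-1,1].\tag{1}$$

Capture means $|r|\le\ell$, where $\ell>0$. A *position* is a pair $(\tau,z)$, where $\tau\ge0$ is the time to go. Along a motion with horizon $T$, we put $\tau=T-t$.

We use the formalization of [11]. A sampled feedback computes $u$ from the position at the instants of a time grid and holds it constant in between. The pursuer *guarantees capture by time $T$* if, for every $\varepsilon>0$, some sampled feedback achieves $\min_{[0,T]}|r|\le\ell+\varepsilon$ against every measurable $v$. The value $V(z)$ is the infimum of such $T$. An infimum or minimum over the empty set is $+\infty$.

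Let $\theta\in[0,2\pi)$ equal $\varphi_P-\varphi_E$ modulo $2\pi$. For $\theta\ne0$, put

$$\psi=\frac{\pi-\theta}2,\qquad \beta=\varphi_P+\psi,\qquad Z=X+iY=re^{-i\beta}.$$

Then $p=e^{i(\beta-\psi)}$, $q=-e^{i(\beta+\psi)}$, and

$$\begin{gathered}\dot r=-2e^{i\beta}\cos\psi,\qquad \dot\beta=\frac{u+v}2,\qquad \dot\psi=\frac{v-u}2,\\ \dot X=-2\cos\psi+\dot\beta Y,\qquad \dot Y=-\dot\beta X.\end{gathered}\tag{2}$$

In the coordinates of [10], $X=-x\cos\frac\theta2+y\sin\frac\theta2$ and $Y=-x\sin\frac\theta2-y\cos\frac\theta2$. Our controls have the opposite sign to those of [10].

A state is *closing* if $r\cdot(p-q)>0$, that is, if $\theta\neq0$ and $X>0$. Reflection of the plane replaces $(\psi,u,v)$ by $(-\psi,-u,-v)$, so it is usually enough to consider $\psi\ge0$.

## 3 Regular plays

### 3.1 A lower estimate of the value

A car *steers to* a unit vector $n$ if it turns the shorter way at full rate until its velocity is $n$, and then goes straight. Let $\alpha_P,\alpha_E\in[0,\pi]$ be the angles that $n$ makes with $p$ and $q$, and write $x_+=\max\{x,0\}$. If both cars steer to $n$ for a time $\tau$, then $n\cdot r$ becomes

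$$\Phi(\tau,z,n)=n\cdot r-\int_0^\tau f(s)\,ds,\qquad f(s)=\cos\big((\alpha_P-s)_+\big)-\cos\big((\alpha_E-s)_+\big).$$

The function $f$ has the sign of $n\cdot(p-q)$ until its first zero, and it vanishes from then on. In particular, $f(s)=0$ for $s\ge\pi$. Define

$$H(\tau,z)=\max_{|n|=1}\min\{n\cdot r,\ \Phi(\tau,z,n)\},\qquad V_0(z)=\min\{T\ge0:H(T,z)\le\ell\}.\tag{3}$$

The function $H$ is locally Lipschitz, nonincreasing in $\tau$, and independent of $\tau$ for $\tau\ge\pi$. It satisfies $(|r|-2\tau)_+\le H\le|r|$. At a given position with $\theta\ne0$, we abbreviate $\Phi(\tau,z,e^{i(\beta+\nu)})$ to $\Phi(\nu)$.

**Lemma 3.1.** *By steering to a vector that attains the maximum in (3), the evader keeps the distance at least $H(\tau,z)$ on $[0,\tau]$. If $z$ is not closing, then $H=|r|$. If $\theta\ne0$ and $X\ge0$, then*

$$H=\max_{|\nu|\le\pi/2}\Phi(\nu),\qquad \Phi(\pm\pi/2)=\pm Y.\tag{4}$$

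*If $z$ is closing and $\tau>0$, then $H<|r|$.*

*Proof.* Any pursuer's control gives $n\cdot p(s)\le\cos((\alpha_P-s)_+)$. Hence $n\cdot r(t)\ge\Phi(t,z,n)$, and the right side is monotone in $t$. This proves the first claim.

At a nonclosing state with $r\ne0$, the vector $n=r/|r|$ has $f\le0$, so $H=|r|$.

For $|\nu|\le\pi/2$ we have $\Phi\le n\cdot r$. Equality holds at the endpoints, and the inequality is strict between them if $\tau>0$. When $X\ge0$, all other directions satisfy $n\cdot r\le|Y|$. The remaining claims follow. ∎

From now on, a *maximizer* is a maximizer $\nu$ in (4). For $|\nu|\le\pi/2$,

$$\alpha_P=|\nu+\psi|,\qquad\alpha_E=\pi-|\nu-\psi|.$$

We introduce the nonnegative weights

$$a=\cos\big((\alpha_P-\tau)_+\big)-\cos\alpha_P,\qquad b=\cos\big((\alpha_E-\tau)_+\big)-\cos\alpha_E.$$

Differentiation gives

$$\Phi'(\nu)=in\cdot r+a\operatorname{sgn}(\nu+\psi)+b\operatorname{sgn}(\nu-\psi).\tag{5}$$

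This is the final value of $in\cdot r$ when both cars steer to $n$. For $\tau>0$, the derivative jumps upward at $\nu=\psi$, so $\psi$ is not a maximizer.

On each of the arcs $I_-=[-\pi/2,\psi]$ and $I_+=[\psi,\pi/2]$, the function $\Phi$ is $C^2$, and

$$\Phi''+\Phi=-L,\qquad L=(\tau-\alpha_P)_+-(\tau-\alpha_E)_+\ge0.$$

Thus, for $\nu$ and $\nu_0$ on the same arc,

$$\Phi(\nu)=\Phi(\nu_0)\cos(\nu-\nu_0)+\Phi'(\nu_0)\sin(\nu-\nu_0)-\int_{\nu_0}^{\nu}L(s)\sin(\nu-s)\,ds.\tag{6}$$

In particular, a stationary point with a positive value maximizes $\Phi$ on its arc.

A *regular play* of duration $T$ is a motion in which both cars steer to the same $n$, with $r(T)=\ell n$ and $f(T)>0$. The last condition says that the play ends on the usable part of the target. These plays, including those along the pursuer's universal surface, are the trajectories of a synthesis of Merz's type. The next lemma identifies $V_0$ with the longest of them.

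**Lemma 3.2.** *Every regular play from $z$ lasts at most $V_0(z)$. Suppose that $H(\pi,z)<\ell<|r|$. Then every maximizer at $(V_0(z),z)$ generates a regular play of duration $V_0(z)$, and $H(T,z)<\ell$ for all $T>V_0(z)$.*

*Proof.* In a regular play, $\Phi(t,z,n)$ decreases strictly to $\ell$. Hence $H(t,z)>\ell$ before its end.

Now assume $H(\pi,z)<\ell<|r|$. Take any $T$ with $H(T,z)=\ell$ and any maximizer. If $f(T)=0$, then $\Phi$ stays equal to $\ell$ for all larger horizons, which is impossible. So $f(T)>0$, the maximizer is interior, and $\Phi'=0$ there. By (5), the corresponding play ends at $\ell n$. It is regular, and therefore $T=V_0(z)$. ∎

### 3.2 Evolution of the estimate

For a fixed vector $n$, along any motion,

$$\frac{d}{dt}\Phi(T-t,z(t),n)=a(1+\dot\alpha_P)-b(1+\dot\alpha_E).\tag{7}$$

Consider a motion through closing states with $\psi\ge0$ and $\tau>0$. At almost every instant, $\dot H$ equals the time derivative of $\Phi(\nu)$ for any maximizer $\nu$, because $H-\Phi(\nu)$ has a minimum at that instant. At an interior maximizer $\Phi'=0$, so (7) applies. At $\nu=\pm\pi/2$ we use (2). This gives the following rates.

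**Table 1.** Rates of change of $\Phi$.

| Direction | $v=1$, any $u$ | $v=-1$, $u=1$ |
|---|---|---|
| $\nu=-\pi/2$ | $(1+u)X/2$ | $0$ |
| $-\pi/2<\nu<-\psi$ | $a(1+u)$ | $2(a-b)$ |
| $-\psi\le\nu<\psi$ | $a(1-u)$ | $-2b$ |
| $\psi<\nu<\pi/2$ | $a(1-u)-2b$ | $0$ |
| $\nu=\pi/2$ | $-(1+u)X/2$ | $0$ |

We call the directions $\psi<\nu<\pi/2$ *outer*. The evader steers to them with $v=-1$. We also define the switch function

$$Q(\tau,z)=ip\cdot r+\cos\theta-\cos\big((\theta-\tau)_+\big).$$

By (5), $Q=\Phi'(-\psi)$, where the derivative is taken within $I_-$.

**Lemma 3.3.** *Let $z$ be closing, $\psi\ge0$ and $\tau>0$.*

1. *For $-\pi/2<\nu<-\psi$, we have $a\le b$. For outer $\nu$, the difference $a-b$ has the sign of $2\psi-\tau$.*
2. *Let $H>0$. If there is a maximizer in $[-\pi/2,-\psi)$, then $Q<0$. If there is one in $(-\psi,\psi)$, then $Q>0$.*

*Proof.* We have $a-b=f(\tau)-f(0)$, and $f$ is nonincreasing for $s\ge\alpha_P$. For $s\le\alpha_P$,

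$$f(s)=\begin{cases}2\cos\nu\cos(\psi+s),&\nu<-\psi,\\ 2\cos\nu\cos(\psi-s),&\nu\ge\psi.\end{cases}\tag{8}$$

Outer directions satisfy $\alpha_P>2\psi$, so the first claim follows.

For a maximizer $\nu_0\in I_-$, differentiating (6) gives

$$Q=H\sin(\nu_0+\psi)+\Phi'(\nu_0)\cos(\nu_0+\psi)+\int_0^{\nu_0+\psi}L(x-\psi)\cos x\,dx.$$

If $\nu_0<-\psi$, then $\nu_0+\psi\in[-\pi/2,0)$ and $\Phi'(\nu_0)\le0$, so $Q<0$.

If $|\nu_0|<\psi$, then $\nu_0+\psi\in(0,\pi)$ and $\Phi'(\nu_0)=0$. The function $L(x-\psi)=(\tau-x)_+-(\tau-\theta-x)_+$ is nonnegative and nonincreasing. The integral is therefore nonnegative, and $Q>0$. ∎

By (8), for $\nu\in I_+$ and $\tau\le\nu+\psi$,

$$\Phi(\nu)=\operatorname{Re}(We^{-i\nu}),\qquad W=Z-A(\tau,\psi),\qquad A=2\sin\psi-2\sin(\psi-\tau).\tag{9}$$

If $\tau\le2\psi$, this holds on all of $I_+$.

We call a closing position *critical* if $0<\tau<2\psi$, $H>0$, $Q\le0$, and some outer $\nu$ is a maximizer. At such a position, $W=He^{i\nu}$ and

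$$a=2\sin\tfrac\tau2\,\sin\left(\nu+\psi-\tfrac\tau2\right),\qquad b=2\sin\tfrac\tau2\,\sin\left(\nu-\psi+\tfrac\tau2\right).\tag{10}$$

We will use the notation

$$c=1-\cos\tau,\qquad\rho(\tau)=\frac{\tau-\sin\tau}{1-\cos\tau},\qquad g_1=c\,(2\sin2\psi-\rho),\qquad g_2=c\,(2\cos2\psi-1).$$

For $0<\tau<\pi$, the inequality $\tau<2\tan\frac\tau2$ gives $0<\rho<\tan\frac\tau2$.

**Lemma 3.4.** *If $0<\tau<2\psi$ and $\tau\le\theta$, then*

$$We^{i\psi}=\Phi(-\psi)-g_1+i(Q+g_2).\tag{11}$$

*At a critical position, (11) holds, and $\psi<\pi/6$, $\nu>3\psi$, $b<a<2b$.*

*Proof.* We have $We^{i\psi}=p\cdot r+i\,(ip\cdot r)-Ae^{i\psi}$, where

$$A\cos\psi=\sin2\psi-\sin(2\psi-\tau)+\sin\tau,\qquad A\sin\psi=c+\cos(2\psi-\tau)-\cos2\psi.$$

For $\tau\le\theta$,

$$\Phi(-\psi)=p\cdot r+\sin2\psi-\sin(2\psi+\tau)-\tau,\qquad Q=ip\cdot r-\cos2\psi+\cos(2\psi+\tau).$$

Substitution gives (11).

At a critical position, put $\gamma=\nu+\psi\in(0,\pi)$, so that $We^{i\psi}=He^{i\gamma}$. If $\tau>\theta$, then $ip\cdot r\le1-\cos\theta<c\le A\sin\psi$. This contradicts $H\sin\gamma>0$, so (11) applies.

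Since $Q\le0$ and $\Phi(-\psi)\le H$, we obtain

$$0<H\sin\gamma\le g_2,\qquad H(1-\cos\gamma)\ge g_1.$$

The first inequality gives $\psi<\pi/6$. Then $\rho<\tan\psi<\sin2\psi$, and

$$\tan\frac\gamma2\ge\frac{g_1}{g_2}>\tan2\psi.\tag{12}$$

Thus $\gamma>4\psi$, and $\gamma/2<\nu-\psi+\tau/2<\pi/2$. Since $\sin(\gamma-\tau/2)<2\sin(\gamma/2)$, formula (10) gives $a<2b$. Lemma 3.3 gives $b<a$. ∎

## 4 Equivocal arcs

### 4.1 The auxiliary problem

Fix $v\equiv\pm1$. A *plan* from $(T,z)$ consists of a measurable control $u$ and a stopping time $t_f\in[0,T]$. Its cost is

$$\max\Big\{|r(t_f)|,\ \max_{0\le t\le t_f}H(T-t,z(t))\Big\}.$$

The second term accounts for the evader's option to abandon its turn at any moment. Let $U_\pm(T,z)$ be the least cost. It is attained, because (1) is affine in $u$ and the set of trajectories is compact. The functions $U_\pm$ are continuous, and $H\le U_\pm\le|r|$. We put

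$$U=U_+\quad\text{for }\theta\in[0,\pi],\qquad U=U_-\quad\text{for }\theta\in(\pi,2\pi).$$

**Lemma 4.1.** *Let $\theta\in[0,\pi]$. If $U_+(T,z)>H(T,z)$, then $z$ is closing and*

$$Q(T,z)<0,\qquad\psi>0,\qquad T+\psi<\pi/2.$$

*If $z$ is closing and $Q(T,z)=0$, then some plan with $u\equiv0$ has cost $H(T,z)$, and $Q\equiv0$ along it.*

*Proof.* If $T=0$ or $z$ is not closing, then $H=U_+=|r|$. Otherwise, use $u=\operatorname{sgn}Q$ until $Q$ vanishes, and $u=0$ afterward. Differentiation shows that $(u,v)=(0,1)$ preserves $Q$. Stop when $\tau=0$ or the state ceases to be closing. At that moment $H=|r|$, so the cost is the maximum of $H$ along the motion.

We examine the instants with $H>0$, using Table 1 and Lemmas 3.3 and 3.4.

- If $Q>0$, all maximizers satisfy $\nu\ge-\psi$, and $\dot H\le0$.
- If $Q=0$, a maximizer is either $-\psi$, where $a=0$, or outer, where $a\le2b$, or $\pi/2$. Again $\dot H\le0$. This proves the last claim.
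- If $Q<0$, no maximizer lies in $(-\psi,\psi)$. Hence $\dot H>0$ is possible only at critical positions.

Suppose that $U_+>H$. Then $Q(T,z)<0$, and at some time $t$ the initial arc $u=-1$ reaches a critical position with $H(\tau,z(t))>H(T,z)$. There $\psi(t)=\psi(0)+t<\pi/6$ and $T-t<2\psi(t)$. It follows that $T+\psi(0)<3\psi(t)<\pi/2$.

Finally, suppose that $\psi(0)=0$. The outer maximizer at time $t$ satisfies $\nu>3t>T$, so (9) also applies to this $\nu$ at time $0$. Since $Z(t)=Z(0)-2\sin t$,

$$W(0)-W(t)=4\sin t\,(1-\cos\tau)\ge0.$$

Therefore $H(T,z)\ge H(\tau,z(t))$, a contradiction. ∎

By this lemma and reflection, $U_+=U_-=H$ at $\theta=0$ and at $\theta=\pi$. Thus $U$ is continuous.

### 4.2 Structure of an optimal plan

Let $H_\pm$ be the maximum of $\Phi$ over $I_\pm$. Consider a motion with $v=1$, $0<\psi<\pi/2$ and $X\ge0$. Along it, $H_-$ is nondecreasing. Indeed, $-Y$ is nondecreasing by (2). Any fixed vector with $\nu\in(-\pi/2,\psi]$ stays in $I_-$ for a short time. The evader steers to it, so (7) is nonnegative.

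Since $H_-(t_f)\le|r(t_f)|$, the cost of such a plan equals

$$\max\Big\{|r(t_f)|,\ \max_{0\le t\le t_f}H_+(t)\Big\}.\tag{13}$$

**Lemma 4.2.** *Let $\theta\in(0,\pi)$ and $d=U(T,z)>H(T,z)$. There is an optimal plan with $t_f=T$ and $X>0$ on $[0,T]$, and there are times $0<t_1<t_2<T$, such that:*

1. *$u=-1$ on $(0,t_1)$;*
2. *on $[t_1,t_2]$ the position is critical, $H=|W|=d$, and $u=1-2b/a\in(-1,0)$;*
3. *$u=0$ on $(t_2,T)$; also $Q=0$ and $\Phi(-\psi)=d$ on $[t_2,T]$, and $r(T)=d\,p(T)$.*

*Moreover, $H_+<d$ outside $[t_1,t_2]$, and $Q<0$ before $t_2$.*

*Proof.* By Lemma 4.1, every motion with $v=1$ satisfies $0<\psi<\pi/2$ on $[0,T]$.

*Step 1: normalization.* Take an optimal plan and stop it when $|r|$ first equals $d$. Before that moment $H\le d<|r|$, so the state is closing. If $Q$ vanishes on the way, use the plan $u=0$ of Lemma 4.1 from its first zero, and again stop when $|r|=d$.

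The resulting optimal plan has $Q\le0$ on $[0,t_f]$ and $X>0$ on $[0,t_f)$. By (2) and (4), $Y(t)\le Y(0)<d$. There are three possible endings:

- (i) $t_f=T$ and $X(t_f)>0$;
- (ii) $Z(t_f)=-id$;
- (iii) $t_f<T$ and $X(t_f)>0$.

In the first two cases,

$$\arg Z(t_f)\in[-\pi/2,-\psi(t_f)].\tag{14}$$

In case (i), this follows from $Q=ip\cdot r\le0$ at $\tau=0$.

*Step 2: contacts.* Let $C=\{t\in[0,t_f]:H_+(t)=d\}$. This compact set does not contain $0$. It does not contain $t_f$ either, by (14) in cases (i) and (ii), and by $H<|r|$ in case (iii).

At $t\in C$, the maximizer in $I_+$ is outer, since $Y<d$. Let $n_t$ be its unit vector and $a_t$ its weight $a$. Suppose that $\tau\ge2\psi$ at $t$. Then $\tau>2\psi$ just before $t$, and the rate (7) for $n_t$ is at most $2(a-b)<0$. This would give $H>d$ just before $t$.

Hence all contacts are critical. In a neighborhood of $C$,

$$H_+=|W|,\qquad \frac{d|W|}{dt}=a(1-u)-2b,\qquad b<a<2b,\tag{15}$$

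where $a$ and $b$ are evaluated at $\nu=\arg W$. Since $H_+\le d$, we obtain the following property.

**(P)** If $t\in C$, then $u$ cannot equal $-1$ throughout a right neighborhood of $t$, and it cannot be nonnegative throughout a left neighborhood of $t$.

*Step 3: multipliers.* Put $n_{t_f}=r(t_f)/d$ and $a_{t_f}=0$. For an admissible control $\tilde u$, consider $u+\varepsilon(\tilde u-u)$. The derivative at $\varepsilon=0$ of $|W(t)|$ for $t\in C$, and of $|r(t)|$ for $t=t_f$, is

$$\int_0^t\Lambda_t(s)\big(\tilde u(s)-u(s)\big)\,ds,\qquad\Lambda_t(s)=-a_t-\int_s^t n_t\cdot ip(s')\,ds'.\tag{16}$$

No $\tilde u$ makes all these derivatives negative. Otherwise, by compactness, a small $\varepsilon>0$ would give $H_+<d$ on $[0,t_f]$ and $|r(t_f)|<d$. This contradicts optimality in each case:

- In case (i), the inequality $X>0$ persists, so the cost (13) is below $d$.
- In case (ii), $\dot X<0$ near $t_f$ by (2). If the perturbed $X$ vanishes before $t_f$, then $|r|$ increases from that moment to $t_f$. We stop at that moment and again apply (13).
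- In case (iii), we prolong the plan slightly. On the added interval, $H<|r|$ and $|r|$ drops below $d$. Here the contradiction does not even require the derivative at $t_f$ to be negative.

Integrate (16) against a probability measure $\mu$ on $C\cup\{t_f\}$, or on $C$ in case (iii). The result is affine and continuous in each of $\mu$ and $\tilde u$, and the measures form a weak-star compact convex set. The minimax theorem [13] gives one $\mu$ for which the integral is nonnegative for all $\tilde u$. Consequently $u=-\operatorname{sgn}\lambda$ almost everywhere on $\{\lambda\ne0\}$, where

$$\lambda(s)=\int_{(s,t_f]}\Lambda_t(s)\,\mu(dt).$$

We claim that $\mu(\{t_f\})>0$. Otherwise, the last point of the support of $\mu$ belongs to $C$. Since $\Lambda_t(s)\le-a_t+t-s$, we have $\lambda<0$ just before that point. This contradicts (P). In particular, case (iii) does not occur.

At $t\in C$, property (P) gives $\lambda(t-)\ge0\ge\lambda(t+)$. On the other hand, $\lambda(t+)-\lambda(t-)=a_t\mu(\{t\})\ge0$. Thus $\lambda(t\pm)=0$, and $\mu$ has no atoms in $C$. Also, $\lambda(t_f-)=0$.

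*Step 4: arcs without contact.* Put $N(s)=\int_{(s,t_f]}n_t\,\mu(dt)$ and $\beta_f=\beta(t_f)$. We have

$$0\le\beta_f-\beta(s)\le t_f-s,\qquad0<\psi(s)\le\psi(0)+s,\qquad t_f+\psi(0)<\pi/2.$$

Hence $\varphi_P(s)\in(\beta_f-\pi/2,\beta_f)$. With (14), these bounds also place every $\arg n_t$ in $[\beta_f-\pi/2,\beta_f+\pi/2)$. Therefore $N\ne0$, and

$$\chi=\arg N-\varphi_P\in(-\pi/2,\pi).$$

Let $J\subset(0,t_f)$ be an open interval of $\mu$-measure zero whose right endpoint lies in $C\cup\{t_f\}$. On $J$, the vector $N$ is constant, and

$$\dot\lambda=|N|\sin\chi,\qquad\dot\chi=-u.$$

Suppose that $\lambda$ leaves zero and becomes positive. Then $\chi\ge0$ at that moment and $\dot\chi=1$, so $\lambda$ keeps increasing. Similarly, if it leaves zero and becomes negative, it keeps decreasing. Both are impossible, because $\lambda$ vanishes at the right endpoint.

Thus $J$ consists of an initial part on which $\lambda\neq0$ and $u$ is constantly $1$ or $-1$, followed by a part on which $\lambda=\chi=u=0$. Either part may be empty. On the initial part, $\chi$ has the sign of $u$, since $\lambda$ tends to zero at its end. So the pursuer steers to $N$ throughout $J$. If the left endpoint of $J$ lies in $C$, then $u=\chi=0$ on all of $J$.

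*Step 5: conclusion.* Suppose that $\mu(C)=0$. By Step 4, the pursuer steers to $n_{t_f}$ on all of $(0,t_f)$. By (7), the value of $\Phi$ for this vector does not increase, and its final value is $d$. Since $|\arg n_{t_f}-\beta(0)|\le\pi/2$, we get $H(T,z)\ge d$, a contradiction.

Hence $\mu(C)>0$. As there are no atoms in $C$, the times $t_1=\min C$ and $t_2=\max C$ are distinct. On a gap of $C$ we would have $u=0$, contrary to (P). So $C=[t_1,t_2]$, and (15) gives claim 2.

On $(0,t_1)$, Step 4 and (P) leave only $u=-1$. On $(t_2,t_f)$, we have $u=0$ and $p=n_{t_f}$. This excludes case (ii), so $t_f=T$. Both $Q$ and $\Phi(-\psi)$ are constant on the last arc, which proves claim 3. By Step 1, $t_2$ is the first zero of $Q$. ∎

### 4.3 An additional reversal

We next show that the evader gains nothing by first turning the other way. The pursuer responds by making the relative position follow the same curve as before, but faster.

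**Lemma 4.3.** *The function $U(T-t,z(t))$ is nonincreasing along a motion with $(u,v)=(1,-1)$, as long as the state is closing, $\psi>0$ and $t<T$.*

*Proof.* By Table 1 and Lemma 3.3, $H$ is nonincreasing along this motion. It suffices to prove that, from any position with $U>H$, the function $U$ does not exceed its current value for a short time. Indeed, suppose that $U$ increases between two instants. At the last time it takes a fixed intermediate value, we have $U>H$, and this local property fails.

Let $d=U(T,z)>H(T,z)$, and let $r(s),\beta(s),\psi(s)$ describe the plan of Lemma 4.2. Along it,

$$0\le\beta'\le\tfrac12,\qquad\beta'+\psi'=1,\qquad\beta'=0\ \text{ on }(0,t_1).$$

For small $\delta>0$, define $s(t)$ by

$$\dot s=\frac{\cos\tilde\psi}{\cos\psi(s)},\qquad\tilde\psi=\psi(s)-(s-t)-2\min\{t,\delta\},\qquad s(0)=0.$$

The values of $\psi$ lie in a compact subset of $(0,\pi/2)$. Gronwall's inequality gives $s-t=O(\delta)$. Since $\dot s\ge1$ when $s=t$, we also have $s\ge t$. Thus, for small $\delta$, we have $0<\tilde\psi\le\psi(s)$ and $1\le\dot s\le2$, and $s$ reaches $T$ no later than time $T$.

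Put $\tilde r(t)=r(s(t))$ and $\tilde\beta(t)=\beta(s(t))$. Then $(\tilde r,\tilde\beta,\tilde\psi)$ solves (2). Its controls are $(u,v)=(1,-1)$ for $t<\delta$, and

$$v=1,\qquad u=2\beta'(s)\dot s-1\in[-1,1]\qquad\text{for }t>\delta.$$

This motion has $X>0$ and ends with $|\tilde r|=d$. By (13), it remains to check that $H_+\le d$ along it.

Outside a small neighborhood of $[t_1,t_2]$, this follows by continuity. Inside the neighborhood, $H_+=|Z(s)-A(T-t,\tilde\psi)|$. For $0<\tau<2\psi$,

$$A_\tau=2\cos(\psi-\tau)>0,\qquad A_\psi=2\cos\psi-2\cos(\psi-\tau)<0.$$

Hence $A(T-t,\tilde\psi)-A(T-s,\psi(s))$ is nonnegative and is $O(\delta)$. Since $\operatorname{Re}W(s)$ is positive and bounded away from zero there, $H_+\le|W(s)|\le d$.

Therefore $U\le d$ at the position reached at time $\delta$, for every sufficiently small $\delta$. ∎

### 4.4 The critical capture radius

At time $t_2$ in Lemma 4.2, identity (11) becomes

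$$d(1-\cos\gamma)=g_1,\qquad d\sin\gamma=g_2,\tag{17}$$

where $\gamma=\nu+\psi$. For $0<\tau\le2\psi<\pi/3$, both $g_1$ and $g_2$ are positive, and (17) has the solution

$$d(\tau,\psi)=\frac{g_1^2+g_2^2}{2g_1},\qquad\gamma(\tau,\psi)=2\arctan\frac{g_1}{g_2}.$$

Since $\nu<\pi/2$, the pair $(\tau,\psi)$ at time $t_2$ belongs to

$$\Omega=\{(\tau,\psi):0<\tau<2\psi<\pi/3,\ \ \gamma(\tau,\psi)<\pi/2+\psi\}.$$

**Lemma 4.4.** *The equation*

$$4\sin\psi-1=\frac{2\psi-\sin2\psi}{1-\cos2\psi}\cdot\frac{\cos\psi}{1+\sin\psi}\tag{18}$$

*has exactly one root $\psi_*\in(0,\pi/6)$. Put*

$$\ell_*=\frac{(1-\cos2\psi_*)(2\cos2\psi_*-1)}{\cos\psi_*}.\tag{19}$$

*Then $\psi<\psi_*$ and $d<\ell_*$ on $\Omega$. For every $\ell\in(0,\ell_*)$, there is a compact segment in $\Omega$ at whose ends $d-\ell$ has opposite signs.*

*Proof.* We have $\rho'=1-\rho\cot\frac\tau2\in(0,1)$. Hence $\gamma$ decreases in $\tau$. Also, $\partial g_1/\partial\tau=2\sin\tau\sin2\psi-c>0$. Thus $d=g_1/(1-\cos\gamma)$ increases strictly in $\tau$.

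Using $\tan(\frac\pi4+\frac\psi2)=(1+\sin\psi)/\cos\psi$, we rewrite $\gamma<\pi/2+\psi$ as

$$4\sin\psi-1-\rho(\tau)\frac{\cos\psi}{1+\sin\psi}<0.$$

On the diagonal $\tau=2\psi$, the left side has derivative at least $4\cos\psi-2>0$. It tends to $-1$ as $\psi\to0$ and is positive at $\pi/6$. So $\psi_*$ exists and is unique. Since $\rho$ increases, $\psi<\psi_*$ on $\Omega$.

On the same diagonal,

$$2d(\tau,\tau/2)=\frac{5-4\cos\tau-4\rho\sin\tau+\rho^2}{2\cot\frac\tau2-\rho/c}.$$

The numerator and denominator are positive. Their derivatives are $4\rho+2\rho\rho'>0$ and $-(1+2\rho')/c<0$, respectively. Hence $d(2\psi,\psi)$ increases strictly, and its limit at $\psi=0$ is $0$. At $\psi_*$ it equals $g_2/\cos\psi_*=\ell_*$. This proves that $d<\ell_*$ on $\Omega$.

For the last claim, choose $0<\psi_1<\psi_2<\psi_*$ with $d(2\psi_1,\psi_1)<\ell<d(2\psi_2,\psi_2)$. Take the segment $\tau=2\psi-\varepsilon$, $\psi\in[\psi_1,\psi_2]$, with small $\varepsilon>0$. ∎

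Numerically, $\psi_*\approx0.2905$ and $\ell_*\approx0.1151$. The proofs do not use these approximations.

**Lemma 4.5.** *For every $\ell\in(0,\ell_*)$, there is a position with $H<\ell<U$.*

*Proof.* Let $(\tau,\psi)$ range over the segment of Lemma 4.4, and put $\nu_1=-\psi-\sigma$ with small $\sigma>0$. By (5) and the definitions of $\Phi$ and $W$,

$$We^{-i\nu_1}=\Phi(\nu_1)-g_1^\sigma+i\big(\Phi'(\nu_1)+g_2^\sigma\big),$$

where $g_1^\sigma,g_2^\sigma$ are independent of $Z$ and continuous in $(\tau,\psi,\sigma)$. By (11), they equal $g_1,g_2$ at $\sigma=0$. Let $d^\sigma,\gamma^\sigma$ solve (17) with these right sides.

For small $\sigma$, the direction $\nu_2=\nu_1+\gamma^\sigma$ is outer on the whole segment. This follows from the second inequality in (12) and the definition of $\Omega$. By the intermediate value theorem, $d^\sigma=\ell$ at some point of the segment.

At that point, choose $Z$ so that $\Phi(\nu_1)=\ell$ and $\Phi'(\nu_1)=0$. Then $W=\ell e^{i\nu_2}$ and $X=\ell\cos\nu_2+A>0$. Both $\nu_1$ and $\nu_2$ are stationary points with value $\ell$, so (6) gives $H=\ell$.

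Suppose that a plan from this position has cost $\ell$. It has $t_f>0$, because $|r|>H$. The fixed vector corresponding to $\nu_1$ has rate $a(1+u)$ with $a>0$. This forces $u=-1$ on an initial interval. But then the vector corresponding to $\nu_2$ has rate $2(a-b)>0$, since $\tau<2\psi$. This is a contradiction, so $U>\ell$.

Finally, decrease $X$ slightly. This lowers $\Phi(\nu)$ for all $|\nu|<\pi/2$, while $|Y|=\ell\sin\nu_2<\ell$. Thus $H<\ell$, and $U>\ell$ persists by continuity. ∎

## 5 The value and optimal feedback controls

**Theorem 5.1.** *Let $\ell>0$ and $T\ge0$. If $U(T,z)\le\ell$, the pursuer guarantees capture by time $T$. If $U(T,z)>\ell$, the evader can keep $|r|\ge U(T,z)$ on $[0,T]$ against every control of the pursuer, reversing its turn at most once. Consequently,*

$$V(z)=\min\{T\ge0:U(T,z)\le\ell\}=\min_{u(\cdot)}\ \sup_{0\le t\le t_f}\big[t+V_0(z(t))\big].\tag{20}$$

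*In the last expression, $v\equiv1$ if the initial $\theta$ lies in $[0,\pi]$, and $v\equiv-1$ otherwise. The minimum is over the controls that lead to capture, and $t_f$ is the capture time.*

*Proof. The evader.* Put $d=U(T,z)$. The evader uses the constant control above until the first instant $t^*$ at which $H(T-t^*,z(t^*))\ge d$. Such an instant exists, since otherwise stopping at $T$ would give a plan of cost below $d$. For the same reason, $|r|\ge d$ before $t^*$. From $t^*$ on, the evader steers to a maximizing vector in (3). Lemma 3.1 gives $|r|\ge d$ up to time $T$.

*Stability.* Consider the closed set $\mathcal K=\{(\tau,z):\tau\ge0,\ U(\tau,z)\le\ell\}\subset\mathbb R^5$, with the headings treated as real numbers. Take a point of $\mathcal K$ with $|r|>\ell$. It is closing and has $\tau>0$. We claim that, for each $v=\pm1$, some control $u(\cdot)$ keeps the motion in $\mathcal K$ for a short time.

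By reflection, assume $\theta\in(0,\pi]$.

- For $v=1$, follow an optimal plan. It has $t_f>0$, its tails cost at most $\ell$, and $\theta$ does not increase.
- For $v=-1$ and $\theta=\pi$, use the reflected argument, since $U=U_-$ there.
- For $v=-1$ and $\theta<\pi$, take $u=1$ and apply Lemma 4.3.

*The pursuer.* We use extremal aiming [11]. Write the dynamics of the position $\xi=(\tau,z)$ as $\dot\xi=F(\xi,u,v)=(-1,q-p,u,v)$. At each sampling instant, choose a point $\hat\xi\in\mathcal K$ nearest to $\xi$, and apply

$$u=\operatorname{sgn}(\hat\varphi_P-\varphi_P).\tag{21}$$

Suppose that $|\hat r|>\ell$. A motion that starts at $\hat\xi$ and stays in $\mathcal K$ cannot come closer to $\xi$. Stability therefore gives

$$\min_u\ (\xi-\hat\xi)\cdot F(\hat\xi,u,v)\le0\qquad\text{for }v=\pm1.$$

The control (21) attains this minimum for every $v$. Since $F$ is affine in $v$, the inequality holds for all $v\in[-1,1]$.

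The function $F$ is bounded and Lipschitz. On a uniform grid of $[0,T]$ with step $\delta$, the distances $D_k$ to $\mathcal K$ thus satisfy

$$D_{k+1}^2\le(1+M\delta)D_k^2+M\delta^2,\qquad D_0=0,$$

with a constant $M$, as long as $|\hat r|>\ell$. Hence $D_k=O(\sqrt\delta)$ until either $|\hat r|\le\ell$ or the time $T$ is reached. In the second case, $\hat\tau=O(\sqrt\delta)$ and $|\hat r|\le H(\hat\xi)+2\hat\tau\le\ell+2\hat\tau$. In both cases, $|r|\le\ell+O(\sqrt\delta)$ at some instant of $[0,T]$.

This proves the first equality in (20). The second follows because $H(T-t,z(t))\le\ell$ is equivalent to $t+V_0(z(t))\le T$. ∎

**Theorem 5.2.** *Let $\psi_*$ and $\ell_*$ be given by (18) and (19).*

1. *If $\ell\ge\ell_*$, then $V=V_0$ at every state.*
2. *If $0<\ell<\ell_*$, then $V_0<V<\infty$ on a nonempty open set. Every regular play from this set is shorter than the value.*
3. *For any $\ell>0$, the inequality $V(z)\ne V_0(z)$ implies $0<|\theta-\pi|<2\psi_*$ and $V(z)\le3\psi_*-|\psi|$. In particular, the capture set is $\{V_0<\infty\}=\{z:H(\pi,z)\le\ell\}$.*

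*Proof.* Since $U\ge H$, we have $V\ge V_0$. Suppose that $V_0(z)\le T<V(z)$. Then $H(T,z)\le\ell<U(T,z)=d$. By Lemma 4.1 and reflection, we may assume $\psi>0$.

Lemmas 4.2 and 4.4 give $d<\ell_*$, which proves claim 1. They also give $\psi(0)+t_1=\psi(t_1)\le\psi(t_2)<\psi_*$. Together with $T-t_1<2\psi(t_1)$, this yields $T+\psi(0)<3\psi_*$. This holds for every $T\in[V_0(z),V(z))$, so claim 3 follows.

For $\ell<\ell_*$, Lemma 4.5 gives a horizon $\tau$ and an open set of states with $H(\tau,z)<\ell<U(\tau,z)$. On this set, $V_0\le\tau<V$ by Theorem 5.1, and $V$ is finite by claim 3. Lemma 3.2 completes the proof. ∎

The last theorem describes the optimal motions inside the capture set. The states with $\theta>\pi$ are covered by reflection.

**Theorem 5.3.** *Let $\theta\in(0,\pi]$ and $H(\pi,z)<\ell<|r|$, and put $T=V(z)$.*

1. *Suppose that $V(z)=V_0(z)$, and let $n$ be a maximizing vector at $(T,z)$. Steering to $n$ is optimal for the evader. The only reply that captures by time $T$ is to steer to $n$.*
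2. *Suppose that $V(z)>V_0(z)$. The last minimum in (20) is attained by a control with three arcs of positive length. The pursuer uses $u=-1$ until $H_+=\ell$. It then uses*

$$u=1-2\,\frac{\sin(\nu-\psi+\tau/2)}{\sin(\nu+\psi-\tau/2)}\in(-1,0)\tag{22}$$

*until $Q=0$, and finally uses $u=0$. On the middle arc, $\nu$ and $\tau$ are functions of the state:*

$$\nu=\arcsin\frac Y\ell,\qquad\tau=\psi-\arcsin\Big(\sin\psi-\frac{X-\ell\cos\nu}2\Big).\tag{23}$$

*The middle arc is equivocal. At each of its points, $V(z(t))=T-t$, and the reversal $v=-1$, answered by $u=1$, also ends in capture exactly at time $T$.*

*Proof.* In the first case, Lemma 3.2 gives a regular play of duration $T$. If the evader steers to $n$, then $n\cdot r(t)\ge\Phi(t,z,n)>\ell$ for $t<T$. At time $T$, equality with $\ell$ requires $n\cdot p(s)=\cos((\alpha_P-s)_+)$ throughout. This means that the pursuer steers to $n$.

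In the second case, $U(T,z)=\ell$ by continuity, and $H(T,z)<\ell$ by Lemma 3.2. Lemma 4.2 with $d=\ell$ gives the three arcs. Formula (22) follows from (10), and (23) follows from $W=\ell e^{i\nu}$.

From a point of the middle arc, the outer maximizer generates a regular play with $(u,v)=(1,-1)$ and duration $T-t$. Hence $V(z(t))\ge V_0(z(t))\ge T-t$. The tail of the optimal plan gives the opposite inequality. ∎

## 6 Conclusions

We have determined the value and optimal strategies of the planar GTIC for every capture radius. The game has a second critical radius $\ell_*\approx0.1151$, in addition to the radius $\ell_J$ found in [10]. For $\ell\ge\ell_*$, a synthesis of Merz's type is optimal, and the value is given by (3).

For $\ell<\ell_*$, there are states at which a pursuer turning at full rate would become vulnerable to a reversal. It must then turn at the reduced rate (22), and capture takes longer. This affects only encounters within about $33.3^\circ$ of head-on, and it leaves the capture set unchanged.

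We have not integrated the equivocal arc in closed form or estimated the size of $V-V_0$. It also remains open for which unequal speeds and turn radii one reversal suffices in the GTC.
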